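# On the Local Minima of Discrete Time Covariance Steering with Wasserstein Terminal Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balci, Halder and Bakolas observed that the performance index of discrete time covariance steering with a squared Wasserstein terminal cost can have more than one local minimum in the feedback gain. We ask how many it can have, and whether their presence can be recognized from the problem data. With a scalar state there are at most two. With $n\ge2$ states, we show that the nondegenerate local minima of any polynomial in $n-1$ variables can be reproduced as non-global local minima for a single-input system. The number of local minima is therefore unbounded already in the plane, and it can exceed $2^{n-1}$ for a horizon of length $3n-2$. For fixed $n$, the number of strict local minima is at most polynomial in the horizon. Finally, although the global minimum is the value of a semidefinite program, deciding whether any other local minimum exists is strongly NP-hard, and counting the local minima is #P-hard. Both hardness results hold for single-input systems, and also for time-invariant systems.

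## I. Introduction

This paper concerns the design of a feedback gain that brings the terminal distribution of a linear Gaussian system close to a prescribed Gaussian in Wasserstein distance, with little control energy. Balci, Halder and Bakolas [1] proved that the resulting performance index $J$ attains its minimum, and they gave a condition on the terminal covariance under which its Hessian is positive definite. They also reported multiple local minima in experiments, and exhibited a line along which $J$ has several. We study how complicated the set of local minimizers can be, and whether an efficient test can identify the instances that have only one.

*Literature review:* The index $J$ was introduced in [2], where it was minimized by a local method. Balci and Bakolas [3] noted that the condition in [1] cannot be checked before the problem is solved, and they found an exact semidefinite formulation of the global problem. Uniqueness of the optimal control under a hard terminal constraint was proved in [4]. These results describe the global optimum. To our knowledge, neither the number of local minimizers of $J$ nor the complexity of detecting them has been studied.

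The closest results concern other problems. Martínez [5] proved that a quadratic function on a Euclidean sphere has at most one non-global local minimizer. Yalcin et al. [6] found tractable matrix completion problems whose factorized form has exponentially many local minima, by perturbing instances with exponentially many global ones. Ahmadi and Zhang [7] proved that it is strongly NP-hard to decide whether a quartic polynomial has a local minimizer. Our reduction also passes through quartics, but it needs a family that is stable under perturbation.

*Main contributions:* First, we prove a realization theorem: the actuation and the noise of a single-input system with $n$ states can be chosen so that the non-global local minimizers of $J$ follow those of a given polynomial in $n-1$ variables (Theorem 1). Next, we show that for fixed $n\geq 2$ and horizon $N$, the largest number of strict local minimizers grows at least like $N^{n-1}$ and at most like $N^{n(n+1)/2}$ (Theorem 2). Finally, we encode the solutions of an exact cover problem bijectively as non-global local minimizers (Theorem 3). Hence, unless P = NP, no polynomial time test is both necessary and sufficient for $J$ to have a unique local minimizer.

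*Outline of the paper:* Section II collects background material. Section III states the problem and reduces it to a quadratic problem on a Stiefel manifold, whose optimality conditions are given in Section IV. Section V contains the realization theorem, and Section VI its consequences. Section VII concludes. Two lemmas are proved in the Appendix.

## II. Preliminaries

*Notation.* We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, and $\succeq$ for the Löwner order. The seminorm $\|f\|_{C^2}$ is the supremum of $\max\{|\nabla f|,\|\nabla^2f\|\}$ over the indicated set.

*Local minimizers.* A local minimizer is *spurious* if it is not global. It is *nondegenerate* if the Hessian there is positive definite, or equivalently if the function grows quadratically around it. We use the following fact.

**(P)** Suppose that $\nabla p(z^\star)=0$ and that $\nabla^2p\succeq\alpha I$ on the closed ball of radius $\delta\le1$ about $z^\star$. If $\|\phi-p\|_{C^2}\le\eta<\alpha\delta$ on this ball, then $\phi$ has exactly one critical point in it. That point is a nondegenerate minimizer within $\eta/\alpha$ of $z^\star$.

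Indeed, $\phi$ is strongly convex on the ball, and $\langle\nabla\phi(z),z-z^\star\rangle>0$ whenever $|z-z^\star|>\eta/\alpha$.

*Stiefel manifold.* For $N\ge1$, let
$$\mathcal S:=\{Z=[Z_0,\dots,Z_N]\mid Z_k\in\mathbb R^{n\times n},\ ZZ^\top=I\}.$$
A matrix $\dot Z$ is tangent to $\mathcal S$ at $Z$ iff $\dot ZZ^\top$ is skew-symmetric.

If $X$ has full row rank, the only local maximizer of $\operatorname{tr}(X^\top Z)$ on $\mathcal S$ is the polar factor $(XX^\top)^{-1/2}X$; cf. [8]. To see this, note that stationarity gives $X=TZ$ with $T$ symmetric. The second order condition along $\dot Z=\xi h^\top$, with $Zh=0$, gives $T\succeq0$.

We will use the Procrustes form of the Wasserstein distance (see, e.g., [9]):
$$W_2^2\big(\mathcal N(0,XX^\top),\mathcal N(0,S_d)\big)=\min_{Z\in\mathcal S}\|X-S_d^{1/2}Z\|_F^2.\tag{1}$$

*Real algebraic sets.* A polynomial on $\mathcal S$ has finitely many critical values, by the semialgebraic Sard theorem [10]. A subset of $\mathbb R^a$ defined by polynomial equations of degree at most $d$ has at most $d(2d-1)^{a-1}$ connected components [11].

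## III. Problem Set up

Consider the system
$$x_{k+1}=A_kx_k+B_ku_k+G_kw_k,\qquad k=0,\dots,N-1,$$
where $x_k\in\mathbb R^n$, and where $x_0\sim\mathcal N(\mu_0,S_0)$ and the $w_k\sim\mathcal N(0,S_w)$ are independent. For $k\ge1$, put $S_k:=G_{k-1}S_wG_{k-1}^\top$. As in [1], the matrices $S_0,\dots,S_N$ and the desired covariance $S_d$ are positive definite. As in [4], we assume that the $A_k$ are invertible. Let $\Phi(k,j):=A_{k-1}\cdots A_j$, with $\Phi(j,j):=I$.

The control is affine in the state history. Its feedforward part solves a separate strictly convex problem [1], so we omit it. The feedback part is parameterized by a block lower triangular matrix $\Theta$ acting on the centered uncontrolled trajectory. The covariance of that trajectory is $\tilde S=\mathbf L\mathbf L^\top$, where $\mathbf L$ is block lower triangular with blocks $\Phi(k,j)S_j^{1/2}$. For $\lambda>0$, the index of [1] is
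$$J(\Theta)=\operatorname{tr}(\Theta\tilde S\Theta^\top)+\lambda W_2^2\big(\mathcal N(0,\Omega\tilde S\Omega^\top),\mathcal N(0,S_d)\big),$$
where
$$\Omega:=[0,\dots,0,I]+H_0\Theta,\qquad H_k:=[\Phi(N,k+1)B_k,\dots,B_{N-1}],\qquad H_N:=0.$$

The map $\Theta\mapsto U:=\Theta\mathbf L$ is a linear automorphism of the space of causal gains, so we regard $J$ as a function of $U$. Let $U_k$ be the free part of the $k$th block column of $U$. Then $X:=\Omega\mathbf L$ has blocks $X_k=\Phi(N,k)S_k^{1/2}+H_kU_k$. It has full row rank because $X_N=S_N^{1/2}$. By (1),
$$J(U)=\min_{Z\in\mathcal S}\mathcal E(U,Z),\qquad\mathcal E(U,Z):=\|U\|_F^2+\lambda\|X-S_d^{1/2}Z\|_F^2.$$
Minimizing over $U$ instead gives, up to an additive constant,
$$\hat J(Z):=\sum_{k=0}^N\operatorname{tr}\big(Z_k^\top V_kZ_k-2C_k^\top Z_k\big),\qquad Z\in\mathcal S,\tag{2}$$
where
$$M_k:=(\lambda^{-1}I+H_kH_k^\top)^{-1},\quad V_k:=S_d^{1/2}(M_k-M_0)S_d^{1/2},\quad C_k:=S_d^{1/2}M_k\Phi(N,k)S_k^{1/2}.$$
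The $C_k$ are invertible. They matter only through $C_kC_k^\top$, since an orthogonal factor on the right can be absorbed in $Z_k$. Causality gives
$$0=V_0\preceq V_1\preceq\dots\preceq V_N.\tag{3}$$

**Proposition 1.** *The local minimizers of $J$ and $\hat J$ are in bijection. The bijection preserves global optimality and strictness, and it takes nondegenerate minimizers of $\hat J$ to nondegenerate minimizers of $J$.*

*Proof.* For fixed $Z$, the function $\mathcal E$ has exactly one local minimizer $U(Z)$, which is affine in $Z$. For fixed $U$, it has exactly one local minimizer $Z(U)$, the polar factor of $S_d^{1/2}X$, which is smooth in $U$. It follows that the local minimizers of $\mathcal E$ are exactly the pairs $(U,Z(U))$ with $U$ a local minimizer of $J$. Likewise, they are exactly the pairs $(U(Z),Z)$ with $Z$ a local minimizer of $\hat J$.

The resulting bijection is a homeomorphism and shifts values by a constant. It therefore preserves global optimality and strictness. Quadratic growth passes from $\hat J$ to $J$ because
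$$J(U)-J(U^\star)\ge\hat J(Z(U))-\hat J(Z^\star)+\|U-U(Z(U))\|_F^2.\qquad\blacksquare$$

**Proposition 2.** *Let the $V_k$ satisfy (3) with increments of rank at most one, and let the $C_k$ be invertible. Then a positive multiple of (2) arises from a single-input system with $A_k=S_w=S_d=I$ and $\lambda=1$.*

*Proof.* Take $\rho>\|V_N\|$ and set
$$M_k:=I-\frac{V_N-V_k}{\rho},\qquad B_kB_k^\top:=M_k^{-1}-M_{k+1}^{-1},\qquad S_k:=\rho^{-2}M_k^{-1}C_kC_k^\top M_k^{-1}.\tag{4}$$
The second matrix is positive semidefinite of rank at most one, and $I+H_kH_k^\top=M_k^{-1}$. These data give $\hat J/\rho$. $\blacksquare$

## IV. First and Second Order Conditions

A point $Z\in\mathcal S$ is critical for $\hat J$ iff there is a symmetric multiplier $Y$ with
$$(Y+V_k)Z_k=C_k,\qquad k=0,\dots,N.\tag{5}$$
All the matrices in (5) are then invertible. Thus the critical points correspond homeomorphically to the symmetric solutions of
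$$\sum_{k=0}^N(Y+V_k)^{-1}C_kC_k^\top(Y+V_k)^{-1}=I.\tag{6}$$
Up to a factor of two, the Hessian at a critical point is the restriction to the tangent space of
$$\mathcal H(\dot Z):=\sum_{k=0}^N\operatorname{tr}\big(\dot Z_k^\top(Y+V_k)\dot Z_k\big).$$
Moreover, $\hat J(Z')-\hat J(Z)=\mathcal H(Z'-Z)$ for every $Z'\in\mathcal S$.

**Proposition 3.** *The global minimizer of $\hat J$ is unique, and it is the only critical point with $Y\succ0$. At a spurious local minimizer, $Y+V_1\succ0$ and $Y$ has exactly one negative eigenvalue.*

*Proof.* The function $\operatorname{tr}Y+\sum_k\operatorname{tr}(C_k^\top(Y+V_k)^{-1}C_k)$ blows up at infinity and at the boundary of $\{Y\succ0\}$. Its minimizer solves (6). Any critical point with $Y\succ0$ has $\mathcal H$ positive definite, and so is the unique global minimizer.

Now let $Z$ be a local minimizer. Choose $(h_0,h_1)\ne0$ with $Z_0h_0+Z_1h_1=0$. For every vector $\xi$, the direction $[\xi h_0^\top,\xi h_1^\top,0,\dots,0]$ is tangent. Hence
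$$|h_0|^2\,\xi^\top Y\xi+|h_1|^2\,\xi^\top(Y+V_1)\xi\ge0.\tag{7}$$
Since $V_1\succeq0$, the invertible matrix $Y+V_1$ is positive definite.

If $Y$ were negative definite on a plane spanned by $\xi$ and $\xi'$, then $\mathcal H$ would be negative on the tangent direction $[(\xi\xi'^\top-\xi'\xi^\top)Z_0^{-\top},0,\dots,0]$. So $Y$ has at most one negative eigenvalue. $\blacksquare$

**Remark 1.** One cannot obtain $2^n$ local minimizers by combining those of $n$ independent scalar systems, because two spurious factors already give a saddle point. At every spurious minimizer, $\operatorname{sign}(Y)$ is the reflection in a single hyperplane. We will obtain many minimizers by varying this hyperplane.

## V. Prescribing the Local Minimizers

Let $m:=n-1\ge1$, and let $\mathbb B$ be the open unit ball in $\mathbb R^m$. Call a sequence of quadratic polynomials $q_1,\dots,q_s$ on $\mathbb R^m$ a *chain* if $q_1=|z|^2/3$, each $q_{j+1}-q_j$ is the square of an affine function, and $\nabla^2q_s\prec2I$. By Lemma 1 in the Appendix, every polynomial can be written as
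$$p=\sum_{j=1}^s\sum_{l=0}^{r-1}g_{jl}\,q_j^{\,l},\qquad\deg g_{jl}\le2,\tag{8}$$
for some chain and some $r$. The *standard chain* is
$$q_j=\tfrac13\big(|z|^2+z_1^2+\dots+z_{j-1}^2\big),\qquad j=1,\dots,m.$$
It is a basis of the span of $z_1^2,\dots,z_m^2$.

**Theorem 1 (Realization).** *Let $p$ be as in (8), let $0<\eta<1$, and let $N\ge n+sr$. There exist a single-input instance with $n$ states, horizon $N$, $A_k=S_d=I$ and $\lambda=1$, an open ball $\mathbb B'\subset\mathbb B$ containing $\{|z|\le1-\eta\}$, and a smooth function $\phi$ on $\mathbb B'$, with the following properties.*

1. *The spurious local minimizers of $J$ are in bijection with the local minimizers of $\phi$. Nondegenerate minimizers of $\phi$ give nondegenerate minimizers of $\hat J$ and $J$.*
2. *$\|\phi-p\|_{C^2}\le\eta$ on $\{|z|\le1-\eta\}$.*
3. *At every local minimizer of $\phi$, we have $|\nabla p|\le\eta$ and $\nabla^2p\succeq-\eta I$.*

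The idea is to tune the initial covariance so that, without noise, all reflections have the same cost. A small noise then breaks the tie, and each time step contributes one ratio of quadratics in the normal of the reflection.

*Proof.* By Proposition 2, it suffices to choose the $V_k$ and $C_k$.

*Step 1: the actuation.* Let $\gamma\ge2$ be large. Put $\beta:=\gamma^2/2$ and $v:=(\gamma,z)\in\mathbb R^n$, and define
$$\begin{aligned}
d_0&:=-\gamma^2-|z|^2,\qquad d_1:=1-|z|^2,\\
d_k&:=\beta-|z|^2+\tfrac43(z_1^2+\dots+z_{k-2}^2),&&2\le k\le n,\\
d_{k(j,i)}&:=\beta+(j-1)(r-1)+i+q_j,&&1\le j\le s,\ \ 0\le i<r,
\end{aligned}$$
where $k(j,i):=n+1+(j-1)r+i$. If $N>n+sr$, repeat the last polynomial. Each $d_{k+1}-d_k$ is the square of an affine function.

Write $d_k=v^\top D_kv$ with $D_k$ symmetric. Then $D_0=-I$, and the increments of $D_k$ are positive semidefinite of rank at most one. As $\gamma\to\infty$, the matrix $D_{k(j,i)}$ tends to $\operatorname{blkdiag}(\frac12,\frac12\nabla^2q_j)$. Hence, for large $\gamma$, we have $D_k\prec I$ for all $k$ and $D_k\succ0$ for $k>n$. Set
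$$L_k:=\tfrac12(I-D_k),\qquad V_k:=L_k^{-1}-I.$$
These $V_k$ satisfy the hypothesis of Proposition 2. With $e$ the first coordinate vector,
$$V_1=\nu ee^\top,\qquad V_2=3ee^\top,\qquad\nu:=\frac{\gamma^2+1}{\gamma^2-1}\in(1,2).\tag{9}$$

Let $R(z):=I-2vv^\top/|v|^2$. The matrix $R+V_k=L_k^{-1}-2vv^\top/|v|^2$ is positive definite iff $v^\top D_kv>0$. This holds for $z\in\mathbb B$ and $k\ge1$, and the Sherman–Morrison formula gives
$$(R+V_k)^{-1}=L_k+2L_kvv^\top L_k/d_k.\tag{10}$$

*Step 2: the noise.* For $Q_1,\dots,Q_N\succ0$, put $E_k:=2L_kQ_kL_k$ and define on $\mathbb B$
$$f(z):=-\sum_{k=1}^N\operatorname{tr}\big(Q_k(R(z)+V_k)^{-1}\big)=\text{const}-\sum_{k=1}^N\frac{v^\top E_kv}{d_k}.\tag{11}$$
For fixed $j$, the polynomials $d_{k(j,i)}$ differ from $q_j$ by $r$ distinct constants. Partial fractions in the variable $q_j$ therefore give polynomials $g_k$ of degree at most two such that
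$$\sum_{k>n}\frac{g_k}{d_k}=\sum_{j=1}^s\frac{\beta^r}{\prod_{i}d_{k(j,i)}}\sum_{l=0}^{r-1}g_{jl}\,q_j^{\,l}.$$
The right side is within $O(1/\beta)$ of $p$ in $C^2$ on $\mathbb B$. Fix $\gamma$ so that this error is at most $\eta/4$.

For $k>n$, define $E_k$, and hence $Q_k$, by $v^\top E_kv=t\,d_k-g_k$. Here $t$ is so large that $E_k\succeq I$, which is possible because $D_k\succ0$. The $k$th term of (11) is then $g_k/d_k$ plus a constant.

For $1\le k\le n$, take $Q_k:=\sigma^2I$ with $\sigma\leq1$ small. The terms with $2\le k\le n$ have denominators at least $\beta-1$, so their total $C^2$ seminorm can be made at most $\eta/8$. The term with $k=1$ is a constant minus $c\psi$, where
$$\psi(z):=\frac1{1-|z|^2},\qquad c:=2\sigma^2\Big(1+\frac{\gamma^2}{(1+\nu)^2}\Big).$$
With $\|p\|_{C^2}$ taken over $\mathbb B$, we also require $\sigma$ to be so small that
$$10c/\eta^3\le\eta/2,\qquad(2c)^{1/3}(\|p\|_{C^2}+1)^{2/3}\le\eta/2.\tag{12}$$

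*Step 3: the local minimizers.* Set $C_0:=I$ and $C_k:=\epsilon Q_k^{1/2}$ for $k\ge1$. For small $\epsilon$, Lemma 2 in the Appendix provides $\mathbb B'$ and $\phi$ with property 1 and with $\|\phi-f\|_{C^2}\le\eta/8$. Consequently,
$$\|\phi-p+c\psi\|_{C^2}\le\eta/2\quad\text{on }\mathbb B'.\tag{13}$$
We have $\nabla\psi=2\psi^2z$ and $\nabla^2\psi=2\psi^2I+8\psi^3zz^\top\succ0$. Since $\psi\le1/\eta$ for $|z|\le1-\eta$, property 2 follows from (12) and (13).

At a local minimizer of $\phi$, (13) gives $\nabla^2p\succeq c\nabla^2\psi-\frac\eta2I\succeq-\eta I$. Since $\|\nabla^2\psi\|\ge2\psi^3$, it also gives $2c\psi^3\le\|p\|_{C^2}+1$. By (12), $|c\nabla\psi|\le2c\psi^2\le\eta/2$. Then (13) yields $|\nabla p|\le\eta$, which proves property 3. $\blacksquare$

**Corollary 1.** *Suppose that every point of the closed unit ball with $\nabla p=0$ and $\nabla^2p\succeq0$ is an interior nondegenerate minimizer of $p$. For small $\eta$, these points are in bijection with the spurious local minimizers of $J$.*

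*Proof.* There are finitely many such points. By compactness and property 3, for small $\eta$ all local minimizers of $\phi$ lie in prescribed small balls about them. By property 2 and (P), each ball contains exactly one. $\blacksquare$

**Example 1.** With $m=1$, Corollary 1 shows that every positive integer is the number of local minimizers of $J$ for some planar single-input system. For general $m$, take $p=\sum_j(z_j^2-\frac1{2m})^2$, with the standard chain and $r=2$. This gives an instance with $N=3n-2$ and exactly $2^{n-1}+1$ local minimizers.

**Remark 2 (Size of the data).** Take the standard chain, $r=2$, $N=3n-2$ and $\gamma^2\ge6m$. All the $D_k$ are then diagonal, and $I/3\preceq D_k\preceq2I/3$ for $k>n$. Thus $\|V_N\|\le5$, and we may take $\rho=6$ in (4). By Step 2 and Lemma 2, the parameters $\gamma$, $t$, $1/\sigma$ and $1/\epsilon$ can be chosen, in this order, as integers that are polynomially bounded in $n$, $1/\eta$ and the magnitudes of the coefficients of the $g_{jl}$.

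## VI. Counting and Detecting Local Minimizers

### A. The number of local minimizers

Let $\mathcal M(n,N)$ be the largest number of strict local minimizers of $J$ over all instances with $n$ states and horizon $N$. When $n=1$, the manifold $\mathcal S$ is a sphere. Martínez's theorem [5] and Propositions 1 and 3 then give $\mathcal M(1,N)\le2$.

**Theorem 2.** *For all $n$ and $N$,*
$$\mathcal M(n,N)\le\big(4n(N+1)\big)^{n(n+1)/2}.$$
*If $n\ge2$, $r\ge2$ is even and $N\ge n+(n-1)r$, then $\mathcal M(n,N)\ge r^{n-1}+1$, already for single-input systems.*

*Proof.* Since $\hat J$ has finitely many critical values, a strict local minimizer is an isolated critical point. Its multiplier is therefore an isolated solution of (6). Multiplying (6) by $\prod_k\det(Y+V_k)^2$ gives polynomial equations of degree at most $2n(N+1)$ in $n(n+1)/2$ unknowns. The multiplier remains an isolated solution of these equations, so the bound of [11] applies.

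For the lower bound, use the standard chain and fix $z^0\in\mathbb B$ with no zero coordinate. For each $j$, choose $r/2$ distinct numbers $t_{ji}$ close to $q_j(z^0)$, and put
$$p:=\sum_{j=1}^m\prod_{i=1}^{r/2}(q_j-t_{ji})^2.$$
This has the form (8), because $q_j^r=q_j\cdot q_j^{r-1}$. Each choice of one root for every $j$ determines positive values of $z_1^2,\dots,z_m^2$. Thus $p$ has $(r/2)^m2^m=r^m$ zeros in $\mathbb B$. They are nondegenerate minimizers, since $(q_1,\dots,q_m)$ has an invertible Jacobian at each of them. Theorem 1 and (P) give $r^m$ nondegenerate spurious minimizers of $J$, in addition to the global one. $\blacksquare$

### B. Time-invariant systems

We remove the time dependence by the cyclic reformulation of periodic systems (see, e.g., [12]). It introduces additional states and gains, so we must show that no local minimizer is created or destroyed.

Start with an instance having $A_k=S_w=S_d=I$, $\lambda=1$ and $N\ge2$. Consider the time-invariant system with $nN$ states given by
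$$x_{k+1}^{(j+1)}=x_k^{(j)}+B_ju_k^{(j)}+G_jw_k^{(j)},\qquad j\in\mathbb Z/N\mathbb Z,\tag{14}$$
again with horizon $N$, $S_w=S_d=I$ and $\lambda=1$. Its state matrix is a permutation whose $N$th power is $I$.

Use the superscript $a$ for the component $j=0$ and $b$ for all the others. The matrices $M_k$ and $V_k$ of (14) are block diagonal. Take the initial covariance $\operatorname{blkdiag}(S_0,\tau^2(M_0^b)^{-2})$. Then the $C_k$ can be taken block diagonal too, with $C_0^b=\tau I$. The component that starts at $j=0$ meets $B_k$ and $G_k$ at time $k$, so $V_k^a$ and $C_k^a$ are the data of the original instance.

**Proposition 4.** *Suppose that all spurious local minimizers of the original $\hat J$ are nondegenerate. Then (14) has the same number of spurious local minimizers, all nondegenerate, once $\tau$ exceeds a fixed polynomial in $n$, $N$, $\|C_0^a\|$ and the norms $\|C_k^{\pm1}\|$, $k\ge1$.*

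*Proof.* Let $\kappa$ denote quantities bounded by such a polynomial, possibly changing from line to line. Note that $\|V_k\|\le1$. At a critical point, (5) and $ZZ^\top=I$ give
$$Y=\sum_k(C_k-V_kZ_k)Z_k^\top,\qquad(Y+V_k)^2\succeq C_kC_k^\top.\tag{15}$$
The first relation shows that $\|Y^{aa}\|$ and $y:=\|Y^{ab}\|$ are at most $\kappa$.

Let $Z$ be a local minimizer for (14). By (15), $(Y^{bb})^2\succeq(\tau^2-\kappa)I$. By Proposition 3, $Y\succ-I$. Hence $Y^{bb}\succeq\tau I/2$. The $b$ rows of (5) now give
$$\|Z_k^{ba}\|\le2y/\tau\quad(k\ge0),\qquad\|Z_k^{bb}\|\le\kappa/\tau\quad(k\ge1).$$
The $bb$ block of $ZZ^\top=I$ then shows that $\|(Z_0^{bb})^{-1}\|\le2$.

Since $Z_kC_k^{-1}$ is symmetric, we have $\|Z_k^{ab}\|\le\kappa y/\tau$ for $k\ge1$. The $ab$ block of $ZZ^\top=I$ extends this bound to $k=0$. The equation $Y^{aa}Z_0^{ab}+Y^{ab}Z_0^{bb}=0$ from (5) now yields $y\le\kappa y/\tau$, so $y=0$.

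Thus every $Z_k$ is block diagonal. The part $Z^b$ is the unique global minimizer of the $b$ problem, because $Y^{bb}\succ0$. The part $Z^a$ is a local minimizer of the original problem, and it is spurious iff $Z$ is.

Conversely, combine a spurious local minimizer $Z^a$ with the global minimizer $Z^b$. This gives a critical point with a block diagonal multiplier. By (15) and Proposition 3, we have $Y^{bb}\succeq\tau I$, and $Y^{aa}+V_k^a\succeq I/\kappa$ for $k\ge1$. The bounds on $Z_k^{bb}$ and $(Z_0^{bb})^{-1}$ hold as before.

Both the tangent space and $\mathcal H$ split into diagonal and off-diagonal parts, and $\mathcal H$ is positive definite on the diagonal part. For an off-diagonal tangent vector, put
$$\alpha^2:=\sum_{k\ge0}\|\dot Z_k^{ba}\|_F^2,\qquad\omega^2:=\sum_{k\ge1}\|\dot Z_k^{ab}\|_F^2.$$
Tangency means that $\sum_k\big(Z_k^{aa}(\dot Z_k^{ba})^\top+\dot Z_k^{ab}(Z_k^{bb})^\top\big)=0$. Hence $\|\dot Z_0^{ab}\|_F\le\kappa(\alpha+\omega/\tau)$, and
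$$\mathcal H(\dot Z)\ge\tau\alpha^2+\omega^2/\kappa-\kappa(\alpha+\omega/\tau)^2.$$
For large $\tau$, this is positive unless $\dot Z=0$. $\blacksquare$

### C. Computational complexity

We encode an instance by rational $A_k$, $B_kB_k^\top$, $S_k$, $S_d$ and $\lambda$. By Section III, these data determine the number of local minimizers.

**Theorem 3 (Hardness).** *Deciding whether $J$ has a spurious local minimizer is strongly NP-hard, and counting its local minimizers is #P-hard. Both statements hold with $S_d=I$, $\lambda=1$ and all local minimizers nondegenerate, for each of the following classes:*

- *single-input systems with $A_k=I$;*
- *time-invariant systems whose state matrix is a permutation.*

*Proof.* Given a 0–1 matrix $\mathcal A$ with $\ell$ columns, an *exact cover* is a vector $u\in\{0,1\}^\ell$ with $\mathcal Au=\mathbf1$. Deciding whether one exists is NP-complete [13]. Counting exact covers is #P-hard, since it includes counting perfect matchings [14]. We construct an instance whose spurious local minimizers are in bijection with the exact covers.

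Let $m:=\ell+1$. For $y\in\mathbb R^\ell$, put
$$\chi(y):=1-2\big|\mathcal A(y+\mathbf1)/2-\mathbf1\big|^2.$$
At a vertex $\bar y\in\{\pm1\}^\ell$, we have $\chi(\bar y)=1$ if $(\bar y+\mathbf1)/2$ is an exact cover, and $\chi(\bar y)\le-1$ otherwise. Let $K\ge1$ be an integer of polynomial magnitude that bounds $\|\chi\|_{C^2}$ on $\{|y|\le m\}$. Define
$$\delta:=\frac1{2m^3K^2},\qquad\pi(y,w):=\sum_{i=1}^\ell(y_i^2-1)^2+\delta w^2\chi(y),\qquad p(z):=\pi(mz).$$
Up to a constant, $p$ is a sum of quadratics multiplied by the $z_j^2$. So it has the form (8) with the standard chain and $r=2$. Apply Theorem 1 with $\eta<\delta$.

Let $z$ be a local minimizer of $\phi$, and write $(y,w)=mz$. By property 3, $|\nabla\pi|\le\eta$ and $\nabla^2\pi\succeq-\eta I$ at $(y,w)$. Therefore
$$|4y_i(y_i^2-1)|\le\theta,\qquad12y_i^2-4\ge-\theta,\qquad\text{where }\theta:=\eta+\delta w^2K\le\frac1{mK}.$$
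The second inequality gives $|y_i|\ge1/2$, and the first then gives $\big||y_i|-1\big|\le\theta/3$. So the nearest vertex $\bar y$ satisfies $|\chi(y)-\chi(\bar y)|\le1/3$.

Next, $\partial_w^2\pi=2\delta\chi(y)>-\delta$, which forces $\chi(\bar y)=1$. Hence $\chi(y)\ge2/3$, and $|\partial_w\pi|\le\eta$ gives $|w|\le\eta/\delta$. It follows that $\theta\le(1+K)\eta$. Thus $z$ lies within a polynomial multiple of $\eta$ of a point $(\bar y,0)/m$ that encodes an exact cover.

At each such point, $\nabla p=0$ and $\nabla^2p=m^2\operatorname{blkdiag}(8I,2\delta)$. These points have norm at most $1/2$, and the third derivatives of $p$ on $\mathbb B$ are polynomially bounded. They are therefore the centers of disjoint balls of inverse polynomial radius on which $\nabla^2p\succeq\delta I$.

For a suitable inverse polynomial $\eta$, all local minimizers of $\phi$ lie in these balls. By property 2 and (P), each ball contains exactly one, and it is nondegenerate. Property 1 gives the required bijection.

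By Remark 2, the data (4) are computable in polynomial time. Their entries have polynomially bounded numerators and denominators, because the $D_k$ and $M_k$ are diagonal. This proves the theorem for the first class.

For the second class, apply Proposition 4. The norms of the $S_k^{\pm1}$ are polynomially bounded, and the matrices $M_k$ of (14) lie between $I/6$ and $I$. So $\tau$ can be an integer of polynomial magnitude. Every diagonal block of $M_0^b$ equals the original $M_0$, so the new initial covariance also has polynomially bounded numerators and denominators. $\blacksquare$

**Remark 3.** The spurious minimizers in Theorem 3 are not nearly optimal. In the normalization of Theorem 1, they have $\hat J=-2(n-2)+O(\epsilon^2)$, whereas $\hat J([I,0,\dots,0])=-2n$. Since $\rho=6$, their cost $J$ exceeds the minimum by more than $1/2$ for small $\epsilon$. On the other hand, the barriers between them have height $O(\epsilon^2)$, and we make no claim about how often a given algorithm reaches them.

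## VII. Conclusions

The multiple local minima reported in [1] can be as complicated as those of an arbitrary polynomial in $n-1$ variables. Their number can be exponential in the state dimension, and it is unbounded in the horizon whenever $n\ge2$. Detecting them is NP-hard, even though the global problem has a semidefinite formulation.

Two questions remain open. The exponents $n-1$ and $n(n+1)/2$ in Theorem 2 do not match. Also, our time-invariant instances have several inputs, so we do not know whether Theorem 3 holds for systems that are both time-invariant and single-input.

## Appendix

**Lemma 1.** *Every polynomial $p$ on $\mathbb R^m$ has a representation (8).*

*Proof.* Let $\deg p\le2l$, and let $q_1,\dots,q_s$ be a chain. Consider the quadratics $q$ such that $\nabla^2q\prec2I$ and $q-q_s$ is a positive definite form in $(1,z)$. They form a nonempty open set. Any one of them can be appended to the chain in $n$ steps, by writing $q-q_s$ as a sum of $n$ squares.

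The powers $q^l$, with $q$ in this set, span the polynomials of degree at most $2l$. Indeed, a linear functional that annihilates them annihilates $q^l$ for every quadratic $q$. By polarization, it annihilates every product of $l$ polynomials of degree at most two.

So, as long as $q_1^l,\dots,q_s^l$ do not span this space, the chain can be extended to enlarge their span. After finitely many extensions we obtain (8) with $r=l+1$. $\blacksquare$

The next lemma is a quantitative Lyapunov–Schmidt reduction. Its main point is that the reduction captures *all* the spurious minimizers.

**Lemma 2.** *Take the data in the proof of Theorem 1. Let $\kappa$ denote quantities, possibly changing from line to line, bounded by a fixed polynomial in $n$, $N$, $\gamma$, $1/\sigma$, $1/\eta$, $\|V_N\|$ and $\max_k\|Q_k\|$. If $\epsilon\le1/\kappa$, there are a ball $\mathbb B'$ and a function $\phi$ as in Theorem 1 that have property 1 and satisfy $\|\phi-f\|_{C^2}\le\kappa\epsilon^2$ on $\mathbb B'$.*

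*Proof.* *Step 1: localization.* Let $Z$ be a spurious local minimizer of $\hat J$, and put $\Xi:=\sum_{k\ge1}Z_kZ_k^\top$. Since $C_0=I$, we have $Z_0=Y^{-1}$ and $Y^{-2}=I-\Xi$. So all eigenvalues of $Y$ have modulus at least one. By Proposition 3, $R:=\operatorname{sign}(Y)$ is the reflection in a hyperplane. It commutes with $\Xi$, and
$$Z_0=(I-\Xi)^{1/2}R.\tag{16}$$

Let $t$ be the least eigenvalue of $Y+V_2$, with unit eigenvector $\xi$. From (9) and $Y+V_1\succ0$, we get $t\ge(e^\top\xi)^2$. Hence $1\le|Y\xi|\le t+3\sqrt t$, so $t\ge1/16$. By (3) and (5), $\|Z_k\|\le\kappa\epsilon$ for $k\ge2$.

Now let $t>0$ be the least eigenvalue of $Y+V_1$, with unit eigenvector $\xi$. The other eigenvalues are at least one, because $Y$ has only one negative eigenvalue. We claim that $t\ge1/\kappa$, and we may assume that $t\le1/16$. Then $1\le|Y\xi|\le t+\nu|e^\top\xi|$ gives
$$\xi^\top Y\xi=t-\nu(e^\top\xi)^2\le-1/4.$$
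Recall that $Z_1=\epsilon\sigma(Y+V_1)^{-1}$. Applying (7) with $h_1=\xi$ and $h_0=-(\epsilon\sigma/t)Y\xi$ yields $t^3\ge\epsilon^2\sigma^2/4$. Thus $\|Z_1\|=\epsilon\sigma/t\le\kappa\epsilon^{1/3}$, and (16) gives $\|Y-R\|\le\kappa\epsilon^{2/3}$. In particular, $a:=\xi^\top R\xi<0$.

We can write $\Xi=\epsilon^2(\sigma^2t^{-2}\xi\xi^\top+\Xi')$ with $\|\Xi'\|\le\kappa$. Since $R$ commutes with $\Xi$, we have $\|R\xi\xi^\top-\xi\xi^\top R\|\le\kappa t^2$. Applying this commutator to $\xi$ gives $|R\xi-a\xi|\le\kappa t^2$. Moreover,
$$|R\xi+\xi|^2=2(1+a)\le2(1-a^2)=2|R\xi-a\xi|^2.$$
By (9), the eigenvalues of $V_1-I$ have modulus at least $2\gamma^{-2}$. Therefore
$$2\gamma^{-2}\le|(V_1-I)\xi|=|t\xi-(Y-R)\xi-(R\xi+\xi)|\le t+\kappa\epsilon^{2/3}+\kappa t^2.$$
For small $\epsilon$, this proves the claim.

Consequently, $\|Z_k\|\le\kappa\epsilon$ for all $k\ge1$, $\|Y-R\|\le\kappa\epsilon^2$, and $R+V_1\succeq I/\kappa$. The normal $v$ of $R$ thus satisfies $v^\top D_1v>0$, so it can be scaled to $v=(\gamma,z)$ with $z\in\mathbb B$. By (10), $1-|z|^2\ge1/\kappa$.

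Every spurious minimizer therefore has the form
$$Z(z,\zeta):=\big[(I-\epsilon^2\zeta\zeta^\top)^{1/2}R(z),\ \epsilon\zeta\big],\qquad\zeta=[\zeta_1,\dots,\zeta_N],$$
with $z\in\mathbb B':=\{1-|z|^2>1/\kappa_1\}$ and $\zeta\in\mathbb D:=\{\|\zeta\|_F<\kappa_2\}$. Here $\kappa_1$ and $\kappa_2$ are polynomially bounded and independent of $\epsilon$. We take $\kappa_1>1/\eta$.

By (10), $R(z)+V_k\succeq I/\kappa$ on $\mathbb B'$ for $k\ge1$. Put $\zeta_k^0(z):=(R(z)+V_k)^{-1}Q_k^{1/2}$. We take $\kappa_2$ so large that $\mathbb D$ contains the closed unit ball about $\zeta^0(z)$ for every $z\in\mathbb B'$.

*Step 2: elimination of $\zeta$.* On $\mathbb B'\times\mathbb D$, define $\Psi:=\epsilon^{-2}\big(\hat J(Z(z,\zeta))+2(n-2)\big)$. Expanding the square root in a power series gives $\Psi=\Psi_0+\epsilon^2\Psi_1$, where
$$\Psi_0=\sum_{k=1}^N\operatorname{tr}\big(\zeta_k^\top(R(z)+V_k)\zeta_k-2Q_k^{1/2}\zeta_k\big).$$
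The derivatives of $\Psi_0$ and $\Psi_1$ up to order three are bounded by $\kappa$, uniformly for small $\epsilon$. The function $\Psi_0(z,\cdot)$ has Hessian at least $I/\kappa$, minimizer $\zeta^0(z)$ and minimum value $f(z)$.

Hence $\Psi(z,\cdot)$ is strongly convex on $\mathbb D$. By (P), it has a unique critical point $\zeta(z)$, within $\kappa\epsilon^2$ of $\zeta^0(z)$. This point is smooth in $z$ by the implicit function theorem. Set $\phi(z):=\Psi(z,\zeta(z))$. Then
$$\nabla\phi=\Psi_z,\qquad\nabla^2\phi=\Psi_{zz}-\Psi_{z\zeta}\Psi_{\zeta\zeta}^{-1}\Psi_{\zeta z}.$$
The same formulas hold for $f$, with $\Psi_0$ evaluated at $(z,\zeta^0(z))$. Comparing them gives $\|\phi-f\|_{C^2}\le\kappa\epsilon^2$.

By Step 1, every spurious local minimizer of $\hat J$ comes from a local minimizer of $\Psi$. It therefore equals $Z(z,\zeta(z))$ for a unique local minimizer $z$ of $\phi$.

*Step 3: the converse.* Let $z^\star$ be a local minimizer of $\phi$, and put $Z^\star:=Z(z^\star,\zeta(z^\star))$. Every nearby point of $\mathcal S$ has the form $Z=[PO,\epsilon\zeta]$, where $P:=(I-\epsilon^2\zeta\zeta^\top)^{1/2}\succeq I/2$ and $O$ is an orthogonal matrix close to $R(z^\star)$.

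Since $\det O=-1$, there is a vector $v=(\gamma,z)$, with $z$ close to $z^\star$, such that $Ov=-v$. The subspace $v^\perp$ is invariant under $O$. Hence $R(z)-\frac12(O+O^\top)$ is positive semidefinite. Its trace is $n-2-\operatorname{tr}O=\frac12\|O-R(z)\|_F^2$. Therefore
$$\hat J(Z)-\hat J(Z(z,\zeta))=2\operatorname{tr}\big(P(R(z)-O)\big)\ge\tfrac12\|O-R(z)\|_F^2.$$
Together with the strong convexity of $\Psi(z,\cdot)$, this gives
$$\hat J(Z)-\hat J(Z^\star)\ge\tfrac12\|O-R(z)\|_F^2+\frac{\epsilon^2}{\kappa}\|\zeta-\zeta(z)\|_F^2+\epsilon^2\big(\phi(z)-\phi(z^\star)\big).$$
So $Z^\star$ is a local minimizer, and it is nondegenerate whenever $z^\star$ is. It is spurious because $\det Z_0^\star<0$, whereas the global minimizer has $Z_0=Y^{-1}\succ0$. Proposition 1 transfers these conclusions to $J$. $\blacksquare$

## References

[1] I. M. Balci, A. Halder, and E. Bakolas, "On the convexity of discrete time covariance steering in stochastic linear systems with Wasserstein terminal cost," arXiv:2103.13579, 2021.

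[2] I. M. Balci and E. Bakolas, "Covariance steering of discrete-time stochastic linear systems based on distribution distance terminal costs," arXiv:2009.14252, 2020.

[3] I. M. Balci and E. Bakolas, "Exact SDP formulation for discrete-time covariance steering with Wasserstein terminal cost," arXiv:2205.10740, 2022.

[4] F. Liu, G. Rapakoulias, and P. Tsiotras, "Optimal covariance steering for discrete-time linear stochastic systems," arXiv:2211.00618, 2022.

[5] J. M. Martínez, "Local minimizers of quadratic functions on Euclidean balls and spheres," *SIAM J. Optim.*, vol. 4, pp. 159–176, 1994.

[6] B. Yalcin, H. Zhang, J. Lavaei, and S. Sojoudi, "Factorization approach for low-complexity matrix completion problems: Exponential number of spurious solutions and failure of gradient methods," arXiv:2110.10279, 2021.

[7] A. A. Ahmadi and J. Zhang, "On the complexity of finding a local minimizer of a quadratic function over a polytope," *Math. Program.*, vol. 195, pp. 783–792, 2022.

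[8] M. Song and Y. Xia, "Linear programming on the Stiefel manifold," arXiv:2301.06918, 2023.

[9] R. Bhatia, T. Jain, and Y. Lim, "On the Bures–Wasserstein distance between positive definite matrices," *Expo. Math.*, vol. 37, pp. 165–191, 2019.

[10] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[11] J. Milnor, "On the Betti numbers of real varieties," *Proc. Amer. Math. Soc.*, vol. 15, pp. 275–280, 1964.

[12] S. Bittanti and P. Colaneri, "Invariant representations of discrete-time periodic systems," *Automatica*, vol. 36, pp. 1777–1793, 2000.

[13] R. M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations*. Plenum, 1972, pp. 85–103.

[14] L. G. Valiant, "The complexity of computing the permanent," *Theoret. Comput. Sci.*, vol. 8, pp. 189–201, 1979.
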